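# Tight Span Bounds for Approximate Nucleus Core Numbers on the CRCW PRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Dhulipala, and Shun approximate the $(r,s)$ nucleus decomposition within a factor of $\binom sr+\varepsilon$ in $O(\log^3 n)$ span. We determine how far the span of the coreness computation can be reduced by spending more work or accepting a weaker approximation.

Fix $r<s$ and $\varepsilon>0$, let $\binom sr+\varepsilon\le\gamma\le n$, and put $D=\log n/\log\gamma$. On a randomized CRCW PRAM with polynomially many processors, the span of computing $\gamma$-approximate core numbers is $\Theta(D/\log 2D)$. The lower bound is unconditional, and it holds for a single $r$-clique of a chordal graph and for ordinary $k$-cores. Its proof rests on a new switching lemma for threshold trees with an arbitrarily large gap.

For constant $\gamma$ in this range, the optimal span is $\Theta(\log n/\log\log n)$. We attain it with work within a factor of $2^{O(\sqrt{\log n})}$ of the bound of Shi et al.

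## 1 Introduction

The $(r,s)$ nucleus decomposition of Sariyüce et al. [17] finds dense regions of a graph by repeatedly removing an $r$-clique that lies in the fewest $s$-cliques. It gives each $r$-clique a core number and arranges the dense regions in a hierarchy. The cases $(1,2)$ and $(2,3)$ are the $k$-core and $k$-truss decompositions.

Exact peeling can have long chains of dependencies. To avoid them, Shi, Dhulipala, and Shun [19] gave a $(\binom sr+\varepsilon)$-approximation with $O(m\alpha^{s-2})$ expected work and $O(\log^3n)$ span, where $\alpha$ is the arboricity. It is natural to ask how much more span approximation can save. One might hope for a great deal. Approximate counting takes constant time on a CRCW PRAM, so the usual lower bound for exact counting does not apply. In the massively parallel (MPC) model, an $O(\log\log n)$-approximation of $k$-core numbers takes only $\mathrm{poly}(\log\log n)$ rounds [14].

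We show that the CRCW PRAM admits no such speedup, and we find the tradeoff between span and approximation. Throughout, $r<s$ and $\varepsilon>0$ are constants, and $D=\log n/\log\gamma$. With polynomially many processors, the tradeoff is as follows.

| Approximation factor $\gamma$ | Optimal span for core numbers |
|---|---|
| a constant at least $\binom sr+\varepsilon$ | $\Theta(\log n/\log\log n)$ |
| $(\log n)^{\Theta(1)}$ | $\Theta(\log n/(\log\log n)^2)$ |
| $2^{\sqrt{\log n}}$ | $\Theta(\sqrt{\log n}/\log\log n)$ |
| $n^{\Omega(1)}$ | $\Theta(1)$ |

Our contributions are the following.

- **A lower bound.** For $2\le\gamma\le n$, a randomized CRCW PRAM with $W\ge n$ processors needs span $\Omega(D/\log(2\log_\gamma W))$ to $\gamma$-approximate one core number (Theorem 5.6).
- **A matching algorithm.** For $\binom sr+\varepsilon\le\gamma\le n$, span $O(D/\log 2D)$ and polynomial work suffice for all core numbers. For constant $\gamma$, the work is $m\alpha^{s-2}2^{O(\sqrt{\log n})}$ (Theorem 6.4).
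- **The hierarchy.** For constant $\gamma\ge\binom sr+\varepsilon$, the approximate core numbers and their hierarchy take $O(\log n)$ span with the same work. This is within an $O(\log\log n)$ factor of the lower bound (Corollary 6.5).

The unconditional bound allows unit-time compare-and-swap, but not unit-time concurrent fetch-and-add. A weaker statement also covers models that can count exactly: approximation within any constant factor is $\mathsf{NC}^1$-hard (Proposition 5.7).

## 2 Related Work

Anderson and Mayr [2] showed that approximating the largest $k$-core number is $\mathsf P$-complete for factors below 2 and is in $\mathsf{NC}$ for factors above 2. Couto and Fernandes [8] proved that exact $k$-core membership is $\mathsf L$-hard even on interval graphs. Neither result gives hardness for large factors.

The closest lower bound is by Chan, Sozio, and Sun [4], who showed that $\gamma$-approximate $k$-core numbers need $\Omega(D)$ rounds in the distributed LOCAL model. That bound depends on information moving one edge per round, so it does not apply to shared memory. We know of no earlier superconstant CRCW lower bound for factors above 2.

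Parallel approximation algorithms for $k$-cores include those of Esfandiari et al. [9], Ghaffari et al. [11], and Liu et al. [13]. Mitrović, Pan, and Sheu [14] recently gave tradeoffs between rounds and approximation in the MPC model. Shi et al. gave parallel algorithms for exact $(r,s)$ core numbers [18], and then for the hierarchy and its approximation [19].

Our switching lemma follows Håstad's conditional induction [12]. It uses random projections in the sense of Rossman, Servedio, and Tan [16], which Chen et al. [6] applied to short paths. Aiello, Goldwasser, and Håstad [1] proved depth lower bounds for formulas with gapped threshold gates in their study of interactive proofs. Our distribution is a sparse broadcast process on a tree. Moitra, Mossel, and Sandon [15] treated broadcasting as a random projection to prove an $\mathsf{AC}^0$ lower bound for the symmetric two-state process. The new ingredient here is Lemma 5.3, which handles an arbitrary gap using a tree whose height is only logarithmic in the width of the formula being simplified.

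## 3 Preliminaries

**Model of Computation.** We measure work and span on the priority CRCW PRAM, with private random bits and zero-initialized memory. With $W\ge n$ processors, words have $O(\log W)$ bits. The lower bound allows any operation on a constant number of words in unit time. The algorithm uses standard arithmetic, and it takes parameters that depend only on $n$ and $\gamma$ as given.

Concurrent compare-and-swaps on one cell can be resolved by a read and a priority write, so they take constant time. With binary forking or exclusive writes, even the OR function needs $\Omega(\log n)$ span. Our question is about the stronger model.

**Graph Notation and Definitions.** Graphs are simple, have $n$ vertices and $m=\Omega(n)$ edges, and are given as adjacency arrays. Logarithms are base 2, and $C=\binom sr$.

An $s$-clique is *inside* a set $X$ of $r$-cliques if all $C$ of its $r$-cliques belong to $X$. We write $\deg_X(R)$ for the number of $s$-cliques inside $X$ that contain $R$. The *$c$-core* is the largest set $X$ with $\deg_X(R)\ge c$ for all $R\in X$. The *core number* $\mathrm{core}(R)$ is the largest $c$ for which $R$ is in the $c$-core.

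These are the numbers computed by exact peeling [17]. That process removes $r$-cliques in nondecreasing order of core number, and $R$ lies in at most $\mathrm{core}(R)$ remaining $s$-cliques when it is removed. As in [19], a *$\gamma$-approximate core number* is a value in $[\mathrm{core}(R),\,\gamma\cdot\mathrm{core}(R)]$.

**Circuits.** Circuits have AND and OR gates of unbounded fan-in, and negations are free. A *term* is a conjunction of literals on distinct variables. A *$t$-DNF* is a disjunction of terms with at most $t$ literals each. We write $\mathrm{DT}(f)$ for the least depth of a decision tree for $f$. If $\mathrm{DT}(f)\le t$, then both $f$ and $\neg f$ have $t$-DNFs.

We use the simulation of Stockmeyer and Vishkin [20]. A deterministic machine as above that runs for $T\le W$ steps on an input of $W^{O(1)}$ words can be simulated by a circuit of depth $O(T)$ and size $W^{O(1)}$. Arbitrary word operations are covered because their truth tables have size $W^{O(1)}$.

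**Parallel Primitives.** On inputs of size $n^{O(1)}$, prefix sums take linear work and $O(\log n/\log\log n)$ span [7]. Connected components take linear work and $O(\log n)$ span with high probability (w.h.p.) [10]. For constant $c$, the sum over all $c$-cliques of the smallest degree of a vertex in the clique is $O(m\alpha^{c-1})$. This bound is due to Eden et al.; see [18, Lemma 4.1].

## 4 Overview of Contributions

Section 5 reduces a promise problem on trees to approximate coreness. In a positive instance, the root has $K>3\gamma$ supporting children, each of these has $K$ supporting children, and so on down to the leaves. In a negative instance, there is no such structure even with three children per node.

We plant a random supporting tree and surround it with shorter decoy trees. Suppose a term with $t$ literals meets the planted tree. We show that it can be satisfied, at a much smaller cost in probability, by turning a few planted subtrees into decoys. This needs only $O(\log t)$ levels. A gadget of size $K^{O(\log t)}$ therefore removes one layer of a circuit with about $K^t$ gates. For circuits of polynomial size we have $t=O(D)$, so $\Omega(D/\log 2D)$ layers of gadgets fit into the graph.

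Section 6 shows that the factor $\log 2D$ is necessary. We sample $s$-cliques so that surviving a peeling round has a certificate of constant size. Trying all certificates then performs $\Theta(\log 2D)$ rounds in constant amortized span.

## 5 The Span Lower Bound

Consider a rooted tree with bits on its leaves. A leaf is *$c$-active* if its bit is 1. An internal node is *$c$-active* if at least $c$ of its children are. Fix an integer $K\ge8$. An assignment is *positive* if the root is $K$-active, and *negative* if the root is not 3-active.

### 5.1 From Trees to Graphs

**Lemma 5.1.** *Let $\Gamma$ be a rooted tree. For each assignment $x$ to its leaves there is a chordal graph $G_x$, with $O(K|\Gamma|)$ vertices, arboricity $O(K)$, and a designated $r$-clique $R_o$, such that:*

1. *If $x$ is positive, then $\mathrm{core}(R_o)\ge K$.*
2. *If $x$ is negative, then $\mathrm{core}(R_o)\le3$.*

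*The vertex set, the degrees, and $R_o$ do not depend on $x$. Each entry of the adjacency arrays depends on at most one bit of $x$.*

*Proof.* Start with an $r$-clique $R_o$ for the root $o$, and proceed downward. For a node $v$ with parent $u$, add $s-r$ fresh vertices that form an $s$-clique $S_v$ with $R_u$. Choose an $r$-subset $R_v\ne R_u$ of $S_v$. For each $r$-subset $Q$ of $S_v$ other than $R_u$ and $R_v$, add an *anchor*: a fresh clique of $K+s$ vertices, completely joined to $Q$. All $r$-cliques within the union of $Q$ and its anchor belong to the $K$-core.

For each leaf $v$, add a fresh $r$-clique $R'_v$. Then add a clique $P_v$ and an independent set $P'_v$, each with $K+s$ fresh vertices. If $x_v=1$, join $P_v$ completely to $R_v$ and $P'_v$ completely to $R'_v$. If $x_v=0$, exchange the roles of $R_v$ and $R'_v$.

The exchange preserves degrees, which gives the claims about the representation. In the order of construction, the earlier neighbors of each vertex form a clique of size $O(K)$. Hence $G_x$ is chordal and has arboricity $O(K)$.

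We next list the $s$-cliques that contain $R_v$. Each step joins its fresh vertices to at most one earlier $r$-clique, which we call its base. Given an $s$-clique containing $R_v$, consider the last step that added one of its vertices. Since $R_v$ contains a vertex from the step for $v$, this is either that step or a later step with base $R_v$. The cliques $R_u$, $R'_u$, and $Q$ named above are all distinct. So the $s$-clique is $S_v$, or is $S_c$ for a child $c$ of $v$, or, when $v$ is a leaf, uses a vertex of $P_v\cup P'_v$.

If $x_v=1$, then $P_v$ is an anchor for $R_v$. By induction from the leaves, $R_v$ is in the $K$-core for every $K$-active $v$. This proves (1).

For (2), suppose that $R_v$ is in the 4-core. A vertex of $P'_v$ has only $r$ neighbors, so it lies in at most one $s$-clique, and that clique is not inside the 4-core. If $v$ is a leaf, it follows that $x_v=1$. If $v$ is internal, at least three children $c$ have $R_c$ in the 4-core. By induction, $v$ is 3-active. ∎

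### 5.2 The Random Gadget

**Our Construction.** Fix an integer $t\ge2$, and set
$$w=K^{16},\qquad q=K^{-14},\qquad \theta=K^{-26},\qquad a=\lceil\log t\rceil+1 .$$
The *gadget* is a tree with all leaves at height 0 and the root at height $2a+1$. The root and the nodes of height 1 have $wt$ children each. All other internal nodes have $w$ children. The number of leaves is
$$\Lambda=w^{2a+1}t^2=K^{O(\log t)} .$$

A random *configuration* $\omega$ consists of the following independent choices.

- An edge to a leaf is *open* with probability $q/t$. Every other edge is open with probability $q$.
- Each node of height $1,\dots,a$ is a *seed* with probability $\theta$. No other node is a seed.

A node is *lit* if it can be reached from a seed by a downward path of open edges, possibly of length zero. It is *free* if the path to it from the root is open and contains no seed. Otherwise it is *dark*.

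The configuration defines a projection to one variable $y$. Lit leaves receive 1, dark leaves receive 0, and free leaves receive $y$. We call $\omega$ *faithful* if the resulting assignment is positive for $y=1$ and negative for $y=0$.

**Lemma 5.2.** *A random configuration is faithful with probability at least $1-2K^{-t}$.*

*Proof.* Call a node *strong* if it is a leaf or has open edges to at least $K$ strong children. If the root is strong, then $y=1$ gives a positive assignment.

We show by induction that each non-root node is strong with probability at least $1/2$. At an internal node, the number of open edges to strong children is binomial with mean $\mu\ge K^2/2\ge4K$. By the Chernoff bound, it is below $K$ with probability at most $e^{-\mu/4}\le1/2$. At the root we have $\mu\ge4Kt$, so the failure probability is at most $e^{-Kt}\le K^{-t}$.

Call a node *bad* if it is a seed or has at least three bad children. We claim that when $y=0$, every 3-active node is lit or bad. This holds for leaves. It passes upward because a lit child of a node that is not lit must be a seed. The root is never lit, so it suffices to bound the probability that it is bad.

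Let $f_i$ be the probability that a node of height $i$ is bad. Then $f_1=\theta$, and for $2\le i\le a$, induction gives
$$f_i\le\theta+(2w\theta)^3=\theta+8K^{-30}\le2\theta .$$
For $a<i\le2a$ we have $f_i\le(wf_{i-1})^3$. Put $g_i=w^{3/2}f_i$. Then $g_a\le2K^{-2}\le1/K$, and $g_i\le g_{i-1}^3$ in this range. Thus $g_{2a}\le K^{-3^a}\le K^{-2t}$. The root has a bad child with probability at most $wtf_{2a}\le tK^{-2t}\le K^{-t}$. ∎

### 5.3 The Switching Lemma

We say that $\omega'$ *refines* $\omega$ if every leaf that is lit or dark in $\omega$ has the same status in $\omega'$. Let $\psi$ be a term on the leaves. A configuration *kills* $\psi$ if it falsifies a literal of $\psi$ on a lit or dark leaf. It *touches* $\psi$ if it does not kill $\psi$ and some leaf of $\psi$ is free.

**Lemma 5.3.** *Let $\psi$ be a term with at most $t$ literals on one gadget, and let $\beta=K^{-12}/t$. There is a map $\pi$, defined on the configurations that touch $\psi$, such that:*

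1. *$\pi(\omega)$ refines $\omega$ and does not kill $\psi$.*
2. *$\Pr[\pi^{-1}(\omega')]\le\beta\Pr[\omega']$ for every configuration $\omega'$.*

*Proof.* We may assume that $\psi$ is nonempty. Let $H$ be the tree formed by the proper ancestors of the leaves of $\psi$. In this proof, children are always taken in $H$.

*Choosing a cut.* We define numbers $L_v$ from the bottom up and mark some nodes. A node of height 1 is marked and has $L_v=1/\theta$. At a higher node, let
$$L'_v=\prod_{c\text{ child of }v}(1+2qL_c)-1 .$$
If $v$ has height at most $a$ and $L'_v>1/\theta$, mark $v$ and set $L_v=1/\theta$. Otherwise set $L_v=L'_v$.

Let $Z$ be the set of marked nodes that have no marked proper ancestor. It depends only on $\psi$, its nodes have heights between 1 and $a$, and every leaf of $\psi$ has exactly one ancestor in it. For $A\subseteq Z$, let $e(A)$ be the number of edges in the union of the paths from the root $o$ to $A$. Expanding the products above $Z$ gives
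$$L_o=\sum_{\emptyset\ne A\subseteq Z}(2q)^{e(A)}\,\theta^{-|A|}. \tag{1}$$

*Bounding $L_o$.* Put $\varphi_v=\min(1,2qL_v)$. Consider a node $v$ of height between 2 and $a+1$, and let $\sigma$ be the sum of $\varphi_c$ over its children. Every child has $L_c\le1/\theta$. We claim that $\varphi_v\le\sigma/2$.

- If $\sigma\ge2$, this follows from $\varphi_v\le1$.
- If $\sigma<1$, then $\varphi_c=2qL_c$ for all children. Hence $L_v\le e^\sigma-1\le2\sigma$, and $\varphi_v\le4q\sigma$.
- If $1\le\sigma<2$, then at most one child has $\varphi_c=1$. Hence $L_v\le e^2(1+2q/\theta)$, and $\varphi_v\le e^2(2K^{-14}+4K^{-2})<1/2$.

There are at most $t$ nodes of height 1 in $H$. So the sum of $\varphi_v$ at height $a+1$ is at most $t/2^a\le1/2$. The calculation for $\sigma<1$ is valid at every height, and it now applies to all higher nodes. The sum at height $2a$ is therefore at most $(4q)^{a-1}/2$. Since $4q\le K^{-13}/2$ and $a-1\ge\log t\ge1$, we obtain
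$$L_o\le(4q)^{a-1}\le K^{-13}/t. \tag{2}$$

*Defining the map.* Suppose that $\omega$ touches $\psi$. Let $A$ be the set of free nodes of $Z$. It is nonempty, because ancestors of a free leaf are free. Let $A^-$ be the set of free leaves that occur negated in $\psi$. We obtain $\pi(\omega)$ by making three changes:

- Close the $e(A)$ edges on the paths from the root to $A$.
- Make every node of $A$ a seed.
- Close the edge above each leaf of $A^-$.

Every edge that we close has a free lower endpoint. It therefore lies on no open downward path from an old seed, so lit leaves stay lit. We open no edge, and each new seed was joined to the root by an open path, so dark leaves stay dark. Thus $\pi(\omega)$ refines $\omega$.

A free leaf that occurs unnegated in $\psi$ keeps its open path from its ancestor in $A$, and becomes lit. The leaves of $A^-$ become dark. So $\pi(\omega)$ satisfies every literal of $\psi$.

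Finally, $\omega$ is determined by $\pi(\omega)$, $A$, and $A^-$, and
$$\frac{\Pr[\omega]}{\Pr[\pi(\omega)]}=\Big(\frac q{1-q}\Big)^{e(A)}\Big(\frac{1-\theta}\theta\Big)^{|A|}\Big(\frac{q/t}{1-q/t}\Big)^{|A^-|}.$$
By (1) and (2), the sum of these ratios over all choices of $A$ and $A^-$ is at most $L_o(1+2q/t)^t\le2L_o\le\beta$. ∎

Now take any number of disjoint gadgets, each with an independent configuration and its own variable $y_i$. We write $\omega$ for the joint configuration. For a function $f$ of all the leaves, $f_\omega$ denotes the projected function of the $y_i$.

**Lemma 5.4.** *For every $t$-DNF $f$ and every integer $u$, we have $\Pr[\mathrm{DT}(f_\omega)\ge u]\le K^{-10u}$.*

*Proof.* Put $\delta=K^{-10}$. Call a set of joint configurations *closed* if it contains all refinements of its members. We prove that for every closed set $\mathcal F$,
$$\Pr[\omega\in\mathcal F\text{ and }\mathrm{DT}(f_\omega)\ge u]\le\delta^u\Pr[\mathcal F]. \tag{3}$$
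The proof is by induction on the number of terms, simultaneously for all sets of gadgets, all $\mathcal F$, and all $u$. The statement is immediate if $u\le0$ or if $f$ has no terms.

Write $f=\psi\vee f'$. Split $\mathcal F$ into the set $\mathcal F_0$ of configurations that kill $\psi$ and the remainder $\mathcal F_1$. The set $\mathcal F_0$ is closed, and on it $f_\omega=f'_\omega$. By induction it contributes at most $\delta^u\Pr[\mathcal F_0]$.

For a set $I$ of gadgets, let $\mathcal E_I\subseteq\mathcal F_1$ be the event that $I$ is exactly the set of gadgets in which $\psi$ has a free leaf. On $\mathcal E_\emptyset$, the function $f_\omega$ is the constant 1.

Suppose $I\ne\emptyset$. In each gadget of $I$, apply Lemma 5.3 to the part of $\psi$ in that gadget. The resulting joint configuration refines the original and does not kill $\psi$, so it belongs to $\mathcal F_1$. Hence
$$\Pr[\mathcal E_I]\le\beta^{|I|}\Pr[\mathcal F_1].$$

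Next, fix the configurations in $I$ to values consistent with $\mathcal E_I$. On the other gadgets, the event $\mathcal E_I$ imposes two conditions: the joint configuration is in $\mathcal F$, and every literal of $\psi$ there is satisfied by a lit or dark leaf. Both conditions are closed.

Query the variables $y_i$ for $i\in I$. Each of the $2^{|I|}$ answers makes $\psi$ constant. What remains of $f$ is then the constant 1, or a $t$-DNF with fewer terms on the other gadgets. If $\mathrm{DT}(f_\omega)\ge u$, some answer leaves decision-tree depth at least $u-|I|$. By induction and a union bound, $\mathcal E_I$ contributes at most $2^{|I|}\delta^{u-|I|}\Pr[\mathcal E_I]$.

The term $\psi$ meets at most $t$ gadgets. Summing over nonempty $I$, the contribution of $\mathcal F_1$ is at most
$$\delta^u\Pr[\mathcal F_1]\big((1+2\beta/\delta)^t-1\big)\le\delta^u\Pr[\mathcal F_1]\big(e^{2/K^2}-1\big)\le\delta^u\Pr[\mathcal F_1].$$
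This proves (3). ∎

### 5.4 The Depth Bound

Let $\Gamma_0$ be a single node. Obtain $\Gamma_{i+1}$ from $\Gamma_i$ by making each leaf the root of a new gadget. The tree $\Gamma_d$ has at most $2\Lambda^d$ nodes and at most $\Lambda^d$ gadgets.

**Lemma 5.5.** *Suppose that $d\ge1$ and $\Lambda^d\le K^t/100$. Consider any distribution over circuits of depth less than $d$ with at most $K^t/100$ gates. It cannot both accept every positive assignment of $\Gamma_d$ and reject every negative one, each with probability at least $2/3$.*

*Proof.* Give the root a uniform bit $y$, and choose an independent configuration in every gadget. Projecting downward gives a bit to the root of every gadget and an assignment $x$ to the leaves of $\Gamma_d$.

By Lemma 5.2, all configurations are faithful with probability at least $0.98$. Activity is monotone in the leaf bits. So in this event, induction from the leaves shows that each gadget root with bit 1 is $K$-active, and each with bit 0 is not 3-active. A distribution with the stated guarantee would therefore output $y$ with probability at least $0.98\cdot\frac23>0.65$.

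Now fix one circuit, and expose the configurations a layer at a time, from the bottom. We maintain that after $i$ layers, each gate of depth at most $i$ computes a function of decision-tree depth at most $t$. Literals satisfy this initially, and projections preserve it. A gate of depth $i+1$, or its negation, then has a $t$-DNF. By Lemma 5.4, the next layer fails to give it decision-tree depth at most $t$ with probability at most $K^{-10t}$.

After $d-1$ layers, the output has a $t$-DNF on the leaves of the top gadget. By Lemma 5.4 with $u=1$, the last projection makes it independent of $y$, except with probability $K^{-10}$. The total failure probability is at most $K^{-9t}/100+K^{-10}<0.02$. So every fixed circuit outputs $y$ with probability at most $0.52$, a contradiction. ∎

**Theorem 5.6.** *Fix $1\le r<s$. Let $2\le\gamma\le n$ and $W\ge n$. Suppose a randomized CRCW PRAM with $W$ processors, given an $n$-vertex graph and one of its $r$-cliques, outputs a $\gamma$-approximate core number within $T\ge1$ steps with probability at least $2/3$. Then*
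$$T=\Omega\!\left(\frac{D}{\log(2\log_\gamma W)}\right),\qquad\text{where } D=\frac{\log n}{\log\gamma}.$$
*This holds even if the input is promised to be chordal with arboricity $O(\gamma)$. For $W=n^{O(1)}$, the bound is $\Omega(D/\log 2D)$.*

*Proof.* We may assume $T\le n$. Put $K=\lceil4\gamma\rceil$, and let the machine finish by testing whether its estimate is at least $K$. Each setting of its random bits gives a circuit of depth at most $c_1T$ and size at most $W^{c_1}$, for a constant $c_1\ge1$.

Let $t\ge2$ be the least integer with $K^t\ge100W^{c_1}$. Then $t=O(\log_\gamma W)$, so
$$\log\Lambda=O\big(\log\gamma\cdot\log(2\log_\gamma W)\big).$$
Applied to $\Gamma_d$, Lemma 5.1 gives graphs with at most $c_2K\Lambda^d$ vertices, for a constant $c_2\ge1$. Let $d$ be the largest integer for which this quantity is at most $n$. Then $d\ge\log n/\log\Lambda-O(1)$. If $d<1$, the claimed bound follows from $T\ge1$.

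Otherwise, pad each $G_x$ to $n$ vertices with a disjoint path. Every bit of its representation is a constant or a literal of $x$. A correct estimate is at least $K$ for positive $x$, and at most $3\gamma<K$ for negative $x$. Since $\Lambda^d\le n\le K^t/100$, Lemma 5.5 gives $c_1T\ge d$. Together with $T\ge1$, this proves the theorem. ∎

For constant factors, a separate reduction also gives evidence against constant span in models with exact counting.

**Proposition 5.7.** *Fix $r<s$ and a constant $K\ge8$. Distinguishing $\mathrm{core}(R)\le3$ from $\mathrm{core}(R)\ge K$ is $\mathsf{NC}^1$-hard under nonuniform $\mathsf{NC}^0$ reductions.*

*Proof.* By Barrington's theorem [3], it is $\mathsf{NC}^1$-hard under projections to decide whether a product of $N$ elements of the symmetric group on five points is the identity. Take $N$ to be a power of two. A *claim* specifies the product over a dyadic interval of positions.

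We build a tree whose nodes carry at most $K$ claims on disjoint intervals. A node is true if all its claims are true. The root claims that the whole product is the identity. Each node is expanded by the first rule that applies.

- If all its intervals are singletons, it is a leaf. Its bit is its truth value, which depends on at most $K$ input elements.
- If it has $K$ claims, it gets $K$ children, each omitting a different claim.
- Otherwise, split a longest interval in half. For each of the 120 factorizations of the claimed product, create $K$ identical children in which the two new claims replace the old one.

A true internal node has at least $K$ true children, and a false one has at most one. So the leaf assignment is positive if the root is true, and negative otherwise.

Along a path, two omissions are never consecutive, and the largest interval length halves within $K$ splits. The height is therefore $O(K\log N)$, and the size is polynomial in $N$. The tree depends only on $N$ and $K$. Apply Lemma 5.1. ∎

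**Comparison to Prior Work.** Theorem 5.6 needs no complexity assumption and places no restriction on how the algorithm reads the graph. For constant $\gamma$, it gives $\Omega(\log n/\log\log n)$ span even with quasipolynomially many processors. For $\gamma=O(\log\log n)$ and polynomially many processors, it gives span at least $(\log n)^{1-o(1)}$. In the MPC model, where local computation is free, the same $k$-core problem takes $\mathrm{poly}(\log\log n)$ rounds [14].

## 6 A Matching Algorithm

We test geometrically spaced thresholds in parallel. As in the $k$-core algorithms of [9, 11, 14], sampling reduces the degrees. As in [11], elements of very high degree are temporarily left in place. We use a constant sampling threshold to keep certificates small, and we control the resulting errors by a vote at every round. The last step adapts the classical method of evaluating several circuit layers at once [5].

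**Our Algorithm.** Let $C+\varepsilon\le\gamma\le n$. Choose a constant $\eta\le1/2$, with $1/\eta$ a power of two, such that
$$C'=\frac{C(1+\eta)}{(1-\eta)^2}<C+\varepsilon .$$
Define $\zeta\in(0,1)$ by $C'=(C+\varepsilon)^{1-\zeta}$. Then $C'/\gamma\le\gamma^{-\zeta}$. Set
$$B=\Big\lceil\frac{16C}{\eta^3}\Big\rceil,\qquad j=\Big\lceil\frac4\zeta\Big\rceil+\Big\lfloor\frac{\log D}{12\log B}\Big\rfloor,\qquad J=j^2,\qquad \Delta=\big\lceil(JB\gamma^J)^2\big\rceil .$$
The *thresholds* are the numbers $(1+i\eta)2^h$ for integers $0\le i<1/\eta$ and $0\le h\le\lceil s\log n\rceil$. There are $O(\log n)$ of them, and consecutive ones differ by a factor of at most $1+\eta$.

```
Algorithm 1: Filtering at threshold κ, with p = min(1, B/κ)

procedure SAMPLE-PEEL(A, i)
1   if i = 0, return A
2   make B independent calls SAMPLE-PEEL(A, i − 1)
3   Y ← the r-cliques returned by at least (1 − η)B of these calls
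4   sample each s-clique inside A with probability p; each sampled
      s-clique picks a random slot in [Δ] at each of its r-cliques
5   return the r-cliques of A that have a slot picked twice, or that
      lie in at least (1 − η)pκ sampled s-cliques inside Y

procedure FILTER
6   A ← all r-cliques
7   repeat for Θ(1 + D/J) phases:
8     make Θ(log n) independent calls SAMPLE-PEEL(A, J)
9     A ← the r-cliques returned by at least half of these calls
10  return A
```

We run FILTER at all thresholds in parallel. An $r$-clique in no $s$-clique receives the estimate 0. Any other $r$-clique receives $(1+\eta)\kappa$, where $\kappa$ is the largest threshold at which it is returned.

**Theoretical Guarantees and Efficiency.** Fix a threshold $\kappa$, and put $\ell=(1+\eta)\kappa/\gamma$. Let $V_\kappa$ be the set of $r$-cliques with core number at least $\kappa$, and let $U$ be the set with core number at most $\ell$. For a fixed set $A$, write $X_i$ for the output of SAMPLE-PEEL$(A,i)$.

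**Lemma 6.1.** *If $V_\kappa\subseteq A$, then $\Pr[R\notin X_i]\le\eta/2$ for every $R\in V_\kappa$ and every $i$.*

*Proof.* We use induction on $i$. The case $i=0$ is immediate. The number of recursive calls that omit a given member of $V_\kappa$ has mean and variance at most $\eta B/2$. By Chebyshev's inequality, that member is missing from $Y$ with probability at most $2/(\eta B)$.

The clique $R$ lies in at least $\kappa$ $s$-cliques inside $V_\kappa$. The expected fraction of them that are not inside $Y$ is at most $2C/(\eta B)$. By Markov's inequality, this fraction exceeds $\eta/2$ with probability at most $4C/(\eta^2B)\le\eta/4$.

Condition on a set $Y$ for which the fraction is at most $\eta/2$. The count on Line 5 is binomial with mean $\mu\ge(1-\eta/2)p\kappa$, and the required count is at most $(1-\eta/2)\mu$. If $p=1$, the test succeeds. Otherwise $\mu\ge B/2$, and by Chebyshev's inequality the test fails with probability at most $8/(\eta^2B)\le\eta/4$. ∎

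**Lemma 6.2.** *For every set $A$, we have $\mathbb E|X_J\cap U|\le2\gamma^{-\zeta J}|A\cap U|$.*

*Proof.* We first recall the counting argument from [19, Section 6]. For every set $X$ of $r$-cliques,
$$\sum_{R\in X\cap U}\deg_X(R)\le C\ell\,|X\cap U|. \tag{4}$$
To see this, assign each $s$-clique to its first $r$-clique in the exact peeling order. An $s$-clique inside $X$ that contains a member of $U$ is assigned to a member of $X\cap U$. Each such member is assigned at most $\ell$ cliques, and each clique is counted at most $C$ times on the left.

Let $b_i=\mathbb E|X_i\cap U|$. On Line 3, Markov's inequality gives $\mathbb E|Y\cap U|\le b_{i-1}/(1-\eta)$. Condition on $Y$. By (4) and Markov's inequality, the expected number of members of $U$ that pass the counting test on Line 5 is at most $C\ell|Y\cap U|/((1-\eta)\kappa)$. The counting test therefore contributes at most $(C'/\gamma)b_{i-1}$ to $b_i$.

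If an $r$-clique lies in $z$ sampled cliques, it has a repeated slot with probability at most $\min(1,z^2/\Delta)\le z/\sqrt\Delta$. Since $pC\ell\le p\kappa\le B$, inequality (4) shows that repeated slots contribute at most $B|A\cap U|/\sqrt\Delta$. Thus
$$b_i\le\gamma^{-\zeta}b_{i-1}+\frac{\gamma^{-J}}J\,|A\cap U| .$$
Iterating from $b_0=|A\cap U|$ proves the lemma. ∎

**Lemma 6.3.** *Suppose the $r$-cliques and $s$-cliques are stored in arrays of total length $N=n^{O(1)}$, possibly with empty cells. Then one phase takes $O(j)$ span and $N\cdot n^{O(1/\sqrt D)}$ work.*

*Proof.* The choices on Line 4 depend on $A$ but not on $Y$, so we make them for all recursive calls at once. Each sampled clique writes its identifier into its slots. Reading the slots back detects repetitions in constant span.

After this, a call SAMPLE-PEEL$(A,J)$ is a layered monotone threshold circuit with $O(NB^J)$ gates and depth $3J$. Each round has one layer for the vote, one to test whether an $s$-clique is inside $Y$, and one for Line 5. Each gate has at most $\Delta$ input wires, indexed by $[\Delta]$, and an integer threshold of at most $B$. A repeated slot gives threshold 0. An $r$-clique outside $A$ has threshold 1 and no wires.

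Cut the circuit into $j$ slabs of $3j$ layers. A *certificate* for a gate at the top of a slab selects as many distinct input wires as the gate's threshold, and does the same recursively until it reaches the inputs of the slab. The gate has value 1 exactly when some certificate reaches only inputs of value 1.

A certificate can be encoded by labeling the complete $B$-ary tree of depth $3j$ with elements of $[\Delta]\cup\{\bot\}$. We have $B^{3j}=O(D^{1/4})$ and $\log\Delta=O(j^2\log\gamma)$. So the number of labelings is at most
$$(\Delta+1)^{B^{3j+1}}=\gamma^{O(\sqrt D)}=n^{O(1/\sqrt D)} .$$
In particular, a labeling fits in a constant number of words.

Assign a processor to every triple consisting of a top gate, a labeling, and a position in the tree. In $O(j)$ steps it follows the labels to its gate and checks that the selection there is valid. This uses no gate values, so all slabs are prepared together. We then evaluate the slabs in order. Each slab takes constant span, since it needs one AND per certificate and one OR per gate.

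It remains to count $M=O(\log n)$ votes per $r$-clique on Line 9. We can add $\lceil M^{1/3}\rceil$ counts in constant span by trying all sequences of partial sums in $\{0,\dots,M\}$. This takes $2^{O(\sqrt{\log n})}$ work, and three rounds give the total. Since $D\le\log n$, this overhead is at most $n^{O(1/\sqrt D)}$. The same bound absorbs $B^J$ and all polylogarithmic factors. ∎

**Theorem 6.4.** *Fix $1\le r<s$ and $\varepsilon>0$, and let $\binom sr+\varepsilon\le\gamma\le n$. A randomized CRCW PRAM computes $\gamma$-approximate core numbers of all $r$-cliques w.h.p. in $O(D/\log 2D)$ span and $n^{s+O(1/\sqrt D)}$ work. For constant $\gamma$, the span is $O(\log n/\log\log n)$, and the work can be reduced to $m\alpha^{s-2}2^{O(\sqrt{\log n})}$.*

*Proof.* Fix $\kappa$. By Lemma 6.1 and the Chernoff bound, w.h.p. no phase removes a member of $V_\kappa$. By Lemma 6.2 and Markov's inequality, a phase multiplies $\mathbb E|A\cap U|$ by at most $4\gamma^{-\zeta J}$. This is at most $\gamma^{-\zeta J/2}$, because $\zeta J\ge4$ and $\gamma\ge2$. Initially $|U|\le n^r$, so w.h.p. no member of $U$ survives $\Theta(1+D/J)$ phases. A union bound extends both conclusions to all thresholds.

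The core number is 0 exactly for $r$-cliques in no $s$-clique. Suppose $\mathrm{core}(R)\ge1$. The largest threshold not exceeding $\mathrm{core}(R)$ returns $R$, so the estimate is at least $\mathrm{core}(R)$. Every threshold $\kappa$ that returns $R$ satisfies $\mathrm{core}(R)>(1+\eta)\kappa/\gamma$, so the estimate is at most $\gamma\cdot\mathrm{core}(R)$.

Since $j=\Theta(\log 2D)$, Lemma 6.3 gives total span $O(j+D/j)=O(D/\log 2D)$. The largest successful threshold is found in constant span by comparing all pairs. Testing all vertex tuples builds the clique arrays in constant span, with $N=O(n^s)$.

For constant $\gamma$, we can afford prefix sums, and we build compact arrays instead. For $c=1,\dots,s-1$, extend each $c$-clique by scanning the neighbors of its vertex of smallest degree. Keep a neighbor if it is adjacent to all vertices of the clique and has a larger identifier than each of them. Prefix sums allocate the processors and compact the results. Direct-address tables handle adjacency tests and clique lookups. By the bounds in Section 3, this takes $O(m\alpha^{s-2})$ work and $O(\log n/\log\log n)$ span, and it gives $N=O(m\alpha^{s-2})$. ∎

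The estimates induce a hierarchy. At level $\lambda$, take the $r$-cliques with estimate at least $\lambda$, and connect them through the $s$-cliques inside that set. The parent of a component is the component that contains it at the next lower level.

**Corollary 6.5.** *For constant $\gamma\ge\binom sr+\varepsilon$, a randomized CRCW PRAM computes $\gamma$-approximate core numbers and their hierarchy w.h.p. in $O(\log n)$ span and $m\alpha^{s-2}2^{O(\sqrt{\log n})}$ work. With polynomially many processors, this task needs $\Omega(\log n/\log\log n)$ span.*

*Proof.* The estimates take $O(\log n)$ possible values. Run connectivity at all these levels in parallel, and let one member of each component look up its parent. The lower bound follows from Theorem 5.6, since the output includes the core numbers. ∎

**Comparison to Prior Work.** The algorithm of [19] has $O(\log^3n)$ span and uses less work than ours, by a factor of $2^{O(\sqrt{\log n})}$. Running ordinary peeling at all thresholds simultaneously, as in [11], gives $O(D)$ peeling rounds. For $k$-cores, that is optimal in the LOCAL model [4]. Theorems 5.6 and 6.4 show that shared memory with polynomially many processors saves a further factor of $\Theta(\log 2D)$, and no more.

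## 7 Conclusion

For fixed $r<s$ and $\binom sr+\varepsilon\le\gamma\le n$, approximate core numbers have span $\Theta(D/\log 2D)$ on a randomized CRCW PRAM with polynomially many processors. At the approximation factor of [19], the optimal span is thus $\Theta(\log n/\log\log n)$, and constant span requires a factor of $n^{\Omega(1)}$. It remains open whether the optimal span can be reached with $O(m\alpha^{s-2})$ work, and whether the $\log\log n$ gap for the hierarchy can be closed.
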